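# UNIVERSALITY AND COMPLETENESS IN OPTIMIZING THE AREA OF TRANSLATED CONVEX POLYGONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given convex polygons in the plane, we wish to translate them so that their convex hull or their union is smallest, or their intersection is largest. We classify all three problems when the number of polygons is part of the input and the exact optimum is required. The decision version of the convex hull problem is complete for the existential theory of the reals, already for triangles. Moreover, the optimal hulls of a family of triangles, taken up to translation, can form a space homeomorphic to any nonempty finite simplicial complex, and they can require algebraic numbers of any degree. The intersection problem is exactly solvable in polynomial time. However, already for triangles, its decision version has a strongly polynomial algorithm if and only if that of convex quadratic programming has one. The decision version of the union problem is strongly NP-complete, already for parallelograms.

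**Key words:** convex polygon, translation cover, universality, existential theory of the reals, strongly polynomial time

**Mathematics Subject Classification:** 52A10, 52B55, 68Q17, 90C20

## 1 Introduction

Let $P_1,\dots,P_k$ be convex polygons in the plane, each of which may be translated, with overlaps permitted. There are three natural ways to ask for their best alignment. We may maximize the area of the intersection, minimize the area of the union, or minimize the area of the convex hull. The last is the finite form of the classical translation cover problem, which asks for the smallest convex region into which each of the given shapes can be translated.

For two polygons the three problems behave alike. The square root of the intersection area is concave where it is positive, minimizing the union is the same as maximizing the intersection, and the hull area is a convex function of the translation [4, 10]. A small example shows that a third polygon matters. Take three polygons so small that they may be regarded as points, and keep the first at the origin. Put the other two either at $(1,0),(0,0)$ or at $(0,0),(0,1)$. In both placements the hull has almost no area, but halfway between them its area is about $1/8$.

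The intersection problem has received the most attention. For two polygons with $n$ vertices in total, de Berg et al. [6] gave an $O(n\log n)$ algorithm, and Chan and Hair [7] gave a randomized linear time algorithm. Kweon and Zhu [15] obtained near-linear time for every fixed $k$. Feldman [11] proved that aligning the centroids always yields at least $4/9$ of the optimum. For arbitrary $k$ and arbitrary dimension, Fukuda and Uno [12] showed that an ellipsoid method finds an $\epsilon$-optimal placement with polynomially many evaluations of the volume and its gradient. Their strongly polynomial algorithm for polygons requires $k$ to be fixed. They closed by asking, for two polytopes, whether the union and convex hull problems have a similar structure.

Less is known about the convex hull of many shapes. For segments, Ahn et al. [3] showed that some optimal hull is a triangle and can be found in $O(k\log k)$ time. When the polygons may also be rotated, Alt et al. [5] proved NP-hardness. We know of no earlier hardness result for translations alone.

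We show that when $k$ is part of the input, the three problems are complete for three different kinds of optimization, already in the plane.

* **Convex hull** (Theorem 4.1). The decision problem is $\exists\mathbb R$-complete, even for triangles. Every nonempty compact set defined by finitely many weak polynomial inequalities over $\mathbb Q$ is homeomorphic to the space of optimal hulls, up to translation, of some family of triangles.
* **Intersection** (Theorem 5.1). The optimum can be found exactly in polynomial time. Even for triangles, the decision problem is equivalent to that of convex quadratic programming under strongly polynomial reductions. In the real number model, computing the optimum for triangles in polynomial time would answer Smale's ninth problem [20] affirmatively.
* **Union** (Theorem 6.1). The decision problem is strongly NP-complete, even for parallelograms.

The first result shows that no form of concavity describes the optimal hulls of many polygons. It also contrasts with packing polygons into a polygon, which is $\exists\mathbb R$-complete with rotations but belongs to NP under translations [2].

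Encoding arithmetic by collinearity goes back to von Staudt and underlies Mnëv's universality theorem [16]. We borrow the use of addition and inversion from [1], and the use of very small ranges from [2]. The new ingredient is a polygon whose vertices are attached to different movable bodies, and whose area is nevertheless exactly invariant under all small translations of these bodies. The second result is in the spirit of the universality of three-way transportation problems [8].

Section 2 collects the definitions and the known results that we use. Section 3 encodes polynomials by collinearity conditions, and Section 4 realizes these conditions by convex hulls. Section 5 treats the intersection and Section 6 the union.

## 2 Preliminaries

For $u,v\in\mathbb R^2$, we write $u\times v=\det(u,v)$, and $u^\perp$ is $u$ rotated counterclockwise by a right angle. We put $e=(1,0)$. Input polygons are convex, have nonempty interior, and are given by their vertices. Coordinates are rational, except where we speak of the real number model.

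A *placement* is a choice of one translation vector for each polygon. The *decision versions* of our problems ask, for a given number $A$, whether some placement has hull area at most $A$, union area at most $A$, or intersection area at least $A$.

A *cover* of a family of polygons is a compact convex set containing a translate of each member. The covers of minimum area are exactly the optimal hulls. We identify covers that are translates of each other, and compare covers by the Hausdorff distance after moving their centroids to the origin.

**Property 2.1** *A compact convex set $K$ contains a translate of a polygon $P$ if and only if it contains a translate of every triangle spanned by three vertices of $P$.*

Indeed, $P+t\subseteq K$ means that $t\in K-p$ for all vertices $p$, so Helly's theorem applies.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of a system of polynomial equations and inequalities over the reals. It contains NP. A problem belongs to it if a witness consisting of real numbers can be verified in polynomial time on a real RAM [9].

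**Property 2.2** ([18]) *It is $\exists\mathbb R$-complete to decide whether given polynomials of degree at most two with integer coefficients have a common zero in the closed unit ball.*

An algorithm is *strongly polynomial* [13] if it uses a number of arithmetic operations and comparisons that is polynomial in the number of input numbers, and all intermediate numbers have polynomial size. In the *real number model*, the input is real and only the operations are counted. The decision version of *convex quadratic programming* asks whether a convex quadratic function takes a value at most a given number on a given polyhedron.

**Property 2.3** *(1) A convex quadratic program with rational data can be solved exactly in polynomial time* [14]. *(2) A rational quadratic function, convex or not, attains its minimum over a nonempty rational polytope at a rational point of polynomial size* [21].

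A *linear circuit* is a sequence of variables $w_0,w_1,\dots$ in which $w_0=0$, the next few variables are inputs, and each remaining variable is defined from earlier ones by an instruction
$$w_l=\theta w_i\quad(\theta\ne0,1)\qquad\text{or}\qquad w_l=(w_i+w_j)/2 .$$
A linear form with $s$ nonzero coefficients is computed by $O(s)$ instructions. A *mean equation* is an equation $w=(1-\alpha)w'+\alpha w''$ with $0<\alpha<1$. One of the numbers $0,1,\theta$ lies strictly between the other two, which gives the following property.

**Property 2.4** *Given $w_0=0$, each instruction is equivalent to one mean equation among its variables and $w_0$.*

## 3 Encoding Polynomials by Collinearity

A *rod system* has bodies $0,1,\dots,k$, with unknown vectors $t_1,\dots,t_k\in\mathbb R^2$ and $t_0=0$. A *rod* is a triple $(i,j,d)$, where $i,j$ are bodies, possibly equal, and $d$ is a nonzero rational vector. The vectors of different rods must be nonparallel. A *bead* on this rod is a pair $(l,\alpha)$, where $l$ is a body and $0<\alpha<1$ is rational. Its *deviation* is
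$$\Phi(t)=(d+t_j-t_i)\times(\alpha d+t_l-t_i).$$

One should picture a segment whose ends are attached to bodies $i$ and $j$, together with an interior point attached to body $l$. The deviation is zero when the three points remain collinear. Each bead is declared either *two-sided*, requiring $\Phi(t)=0$, or *one-sided*, requiring $\Phi(t)\ge0$. A *solution* is a $t$ that meets all the requirements.

**Lemma 3.1** *Let $f_1,\dots,f_m$ be rational polynomials, and suppose that $V=\{\xi\in\mathbb R^n\mid f_1(\xi)\ge0,\dots,f_m(\xi)\ge0\}$ is contained in $[-1,1]^n$. There is a rod system with the following properties.*

*(a) Let $\delta>0$, and let $t$ be a solution with $t_{n+1}=\delta e$. Then there is $\xi\in V$ with $t_i=\delta\xi_ie$ for $1\le i\le n$, and $t$ is determined by $\delta$ and $\xi$.*

*(b) For every rational $\rho>0$, there is a rational $\delta>0$ such that each $\xi\in V$ arises in this way from a solution $t(\xi)$ with $|t_i(\xi)|\le\rho$ for all $i$. The map $t(\xi)$ is given by rational functions over $\mathbb Q$ without poles on $V$.*

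*If the polynomials have degree at most two, the system and $\delta$ are computable in polynomial time.*

*Proof.* We first compute the polynomials by a circuit. Allow the additional instruction $w_l=\varphi(w_j)$, where $\varphi(x)=x/(1+x)$. Whenever all the terms are defined,
$$x^2=\varphi\left(-\frac{\varphi(x)+\varphi(-x)}2\right),\qquad xy=\left(\frac{x+y}2\right)^2-\left(\frac{x-y}2\right)^2 .$$
Hence such circuits compute all polynomials without constant term. Let $D\ge1$ bound the degrees of the $f_s$. Take a circuit with inputs $w_1,\dots,w_{n+1}$ that computes the homogeneous polynomials
$$w_{n+1}^D\,f_s(w_1/w_{n+1},\dots,w_n/w_{n+1}),\qquad s=1,\dots,m.$$
For each of these outputs $w_l$, add the *test* $w_l\ge0$.

We now build the rods. Body $i$ represents the variable $w_i$. Beads are two-sided unless stated otherwise. On the rod $(0,0,e)$, put the bead $(i,1/2)$ for every variable $w_i$ with $i\ge1$. This forces $t_i$ to be horizontal, and we write $t_i=w_ie$. Number the instructions and tests by $q=1,\dots,M$. For item $q$, put $v=(2q,1)$, so that $e\times v=1$.

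*Linear instruction.* Write it as a mean equation $w_l=(1-\alpha)w_i+\alpha w_j$. Use the rod $(i,j,v)$ with the bead $(l,\alpha)$. The deviation is $(1-\alpha)w_i+\alpha w_j-w_l$.

*Test $w_l\ge0$.* Use the rod $(0,0,-v)$ with the one-sided bead $(l,1/2)$. The deviation is $w_l$.

*Instruction $w_l=\varphi(w_j)$.* Introduce a new body $z$ and three rods.

1. The rod $(0,0,v)$ with the bead $(z,1/2)$ forces $t_z=yv$ for some real $y$.
2. On the rod $(0,j,e-2v)$, the bead $(z,1/2)$ has deviation $y-w_j+w_jy$. This vanishes exactly when $w_j\ne-1$ and $y=\varphi(w_j)$.
3. On the rod $(z,z,v-e)$, the bead $(l,1/2)$ has deviation $y-w_l$.

The vectors used by item $q$ are parallel to $(2q,1)$, $(2q-\frac12,1)$ or $(2q-1,1)$. Thus no two rods are parallel. The solutions of the system correspond exactly to the evaluations of the circuit in which every instruction is defined and every test holds. This proves (a).

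For (b), let $\Lambda\ge2$ bound the absolute values of the multipliers $\theta$, and choose $\delta$ with $\delta\Lambda^M\le\min\{1/2,\rho/(3M)\}$. Evaluate the circuit at $(\delta\xi,\delta)$ with $\xi\in V$. Since $|\varphi(x)|\le2|x|$ for $|x|\le1/2$, induction shows that every instruction is defined and that every variable has absolute value at most $\delta\Lambda^M$. As $|v|\le3M$, all the vectors $t_i$ have length at most $\rho$. ∎

## 4 Universality of the Convex Hull Problem

The main result of this paper is the following.

**Theorem 4.1** *(1) The decision version of the convex hull problem is $\exists\mathbb R$-complete, both for convex polygons and for triangles.*

*(2) Let $V\subseteq\mathbb R^n$ be a nonempty compact set defined by finitely many inequalities $f_s\ge0$ with rational polynomials $f_s$. There is a finite family of rational triangles whose minimum covers, up to translation, form a space homeomorphic to $V$. The cover corresponding to $\xi\in V$ is a polygon, and the coordinates of its edge vectors generate the field $\mathbb Q(\xi_1,\dots,\xi_n)$.*

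To prove it, we realize an arbitrary rod system by polygons. Suppose that the vertices of a polygon $C$ are colored by the bodies. We denote by $C(t)$ the polygon obtained by adding $t_i$ to every vertex of color $i$. For polygons $P_0,\dots,P_k$, we put $K(t)=\operatorname{conv}\bigcup_i(P_i+t_i)$, always with $t_0=0$.

**Lemma 4.2** *From a rod system one can construct in polynomial time polygons $P_0,\dots,P_k$, a colored convex polygon $C$ of area $A$, and a rational $\rho>0$ with the following properties.*

*(a) For every $t$, the area of $K(t)$ is at least $A$. If it equals $A$, then $t$ is a solution.*

*(b) If $t$ is a solution and $|t_i|\le\rho$ for all $i$, then $K(t)=C(t)$. This polygon has area $A$, and all its angles are less than $\pi$.*

*(c) Every color occurs in $C$, and some edge of $C$ has both ends of color $0$.*

*Proof.* **The polygon $C$.** Nonzero vectors that have distinct directions, span the plane and sum to zero become the edge vectors of a convex polygon when they are sorted counterclockwise. We specify $C$ in this way.

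Let $\eta>0$ be a small number, chosen below. The *block* $B(d;i,j)$ is the path with the three edge vectors
$$d-\eta d^\perp,\qquad d,\qquad d+\eta d^\perp,$$
whose four vertices have the colors $0,i,j,0$. For every rod $(i,j,d)$, take the two blocks $B(d;i,j)$ and $B(-d;j,i)$.

Call the sum of the two edge vectors at a vertex its *chord*. In the two blocks of a rod, the chords of the two inner vertices assigned to $i$ sum to $-2\eta d^\perp$, and those assigned to $j$ sum to $2\eta d^\perp$. Hence, for each $i\ge1$, the chords of color $i$ so far sum to $\eta r_i$, where $r_i$ does not depend on $\eta$.

For each $i\ge1$, choose three nonzero vectors $c_{i1},c_{i2},c_{i3}$ with sum $-r_i/4$. Choose them so that all these vectors and all rod vectors are pairwise nonparallel. For each $i$ in turn, this means avoiding the zeros of a nonzero polynomial of polynomial degree in four variables, so a search in a grid of polynomial size succeeds. Add the blocks
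$$B(\eta c_{is};i,i),\qquad B(-\eta c_{is};0,0),\qquad s=1,2,3.$$
The first of these contributes $4\eta c_{is}$ to the chords of color $i$. Consequently,
$$\text{the chords of color }i\text{ sum to zero, for every }i\ge1. \tag{1}$$

Next choose rational orthonormal vectors $a,b$ parallel to none of the rod vectors and none of the $c_{is}$. Choose $\eta$ so small that the angular sectors spanned by the blocks are pairwise disjoint and contain none of $\pm a,\pm b$. Finally, add four *long edges* $\pm Ha,\pm Hb$ with ends of color $0$, where $H$ is fixed later.

The edge vectors sum to zero, and the three edges of each block are consecutive in the sorted order. This defines the colored polygon $C$, and (c) holds.

**Invariance of the area.** Write $t_p$ for the vector added to the vertex $p$, and $p^-,p^+$ for the neighbors of $p$. Twice the signed area of $C(t)$ is
$$\sum_p(p+t_p)\times(p^++t_{p^+})=2A+\sum_p t_p\times(p^+-p^-)+\sum_p t_p\times t_{p^+}.$$
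The first sum on the right vanishes by (1) and $t_0=0$. In the second sum, an edge contributes nothing if one of its ends has color $0$ or if its ends have the same color. The remaining edges are middle edges of the blocks of rods. They cancel in pairs, since $t_i\times t_j+t_j\times t_i=0$. Thus
$$\text{the signed area of }C(t)\text{ equals }A\text{ for every }t. \tag{2}$$

**The polygons $P_i$.** Consider a bead $(l,\alpha)$ on a rod $(i,j,d)$. In each of the two blocks of the rod, the middle edge joins a point $p$ of color $i$ to the point $p+d$ of color $j$. In $B(d;i,j)$, mark the point $p+\alpha d$ with color $l$. If the bead is two-sided, do the same in $B(-d;j,i)$. Marks move according to their colors.

The polygon lies to the left of the vector $d$ in the first block, and to its right in the second. Therefore the moved mark lies weakly on the inner side of its moved edge exactly when $\Phi(t)\ge0$ in the first block, and exactly when $\Phi(t)\le0$ in the second.

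Choose $0<\rho\le1/4$ such that the following hold whenever $|t_i|\le3\rho$ for all $i$.

(i) Consecutive edge vectors of $C(t)$ have positive determinant. By continuity, $C(t)$ is then a convex polygon.

(ii) Each moved mark lies strictly on the inner side of the other three sides of the quadrilateral spanned by its moved block.

These are strict inequalities of degree at most two in $t$. They hold at $t=0$ and do not depend on $H$. Hence $\rho$ can be chosen of polynomial size and independently of $H$.

Let $C_0$ be the convex hull of the vertices of color $0$. The set $C\setminus C_0$ consists of caps cut from individual blocks, so its area $\sigma$ does not depend on $H$. Choose $H$ larger than $2$, larger than $2\sigma/\rho$, and larger than the total length of the blocks.

For each long edge, let its *guard* be the point at distance $\rho$ from its midpoint in the direction of the inner normal. Let $P_i$ be the convex hull of the vertices and marks of color $i$, together with all four guards if $i\ge1$.

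**Large translations.** Suppose that $|t_i|>3\rho$ for some $i$. Then the component of $t_i$ along one of $\pm a,\pm b$ exceeds $2\rho$. Thus some guard of $P_i+t_i$ lies beyond the line of a long edge, at distance more than $\rho$. The set $K(t)$ contains $C_0$ and the triangle spanned by this edge and this guard, and these have disjoint interiors. Its area therefore exceeds $A-\sigma+H\rho/2>A$.

**Small translations.** Suppose that $|t_i|\le3\rho$ for all $i$. Then $K(t)\supseteq C(t)$, so $K(t)$ has area at least $A$ by (i) and (2). Equality forces all moved marks to lie in $C(t)$, and then $t$ is a solution. This proves (a).

Finally, let $t$ be a solution with $|t_i|\le\rho$ for all $i$. By (ii), each moved mark lies in the quadrilateral of its moved block, and hence in $C(t)$.

A moved guard is displaced from the midpoint of its long edge by at most $\rho$ along the edge, and by an amount in $[0,2\rho]$ inwards. This edge and the opposite long edge span a parallelogram in $C(t)$. Its base is $H$, its height is at least $H$, and the lateral offset between its two bases is at most $H$. Since $3\rho\le H/2$, the parallelogram contains the moved guard. Hence $K(t)=C(t)$, which proves (b). ∎

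*Proof (of Theorem 4.1).* The problem is in $\exists\mathbb R$, since the hull area of a given real placement is computable in polynomial time on a real RAM.

Let $V\subseteq[-1,1]^n$ be as in Lemma 3.1, possibly empty. Apply Lemma 4.2 to its rod system, and then choose $\delta$ for the resulting $\rho$ by Lemma 3.1(b). Replace $P_0$ and $P_{n+1}$ by the single polygon
$$P_0'=\operatorname{conv}\bigl(P_0\cup(P_{n+1}+\delta e)\bigr).$$
This imposes $t_{n+1}=\delta e$.

Any cover of the new family can be translated so that it contains $P_0'$. It then contains $K(t)$ for some $t$ with $t_{n+1}=\delta e$. By the two lemmas, every cover has area at least $A$, and the covers of area $A$ are exactly the translates of the polygons $C(t(\xi))$ with $\xi\in V$. By Property 2.1, the covers do not change when each polygon is replaced by all triangles on its vertices.

For (1), let $V$ be the set of common zeros in the unit ball from Property 2.2. The construction takes polynomial time, and a cover of area at most $A$ exists exactly when $V\ne\emptyset$.

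For (2), scale $V$ into $[-1,1]^n$ by a rational factor. The map $\xi\mapsto C(t(\xi))$ is continuous, and its image is the space of minimum covers.

To recover $\xi$ from a translate of $C(t(\xi))$, use the edge from Lemma 4.2(c). Its direction does not depend on $\xi$, so it can be identified, and the cyclic order then identifies all the vertices. For $1\le i\le n$, the difference between a vertex of color $i$ and a vertex of color $0$ is a known rational vector plus $\delta\xi_ie$. This proves injectivity and, together with Lemma 3.1(b), the statement about the field. A continuous bijection from a compact space onto a metric space is a homeomorphism. ∎

**Corollary 4.3** *Every nonempty finite simplicial complex is homeomorphic to the space of minimum covers of some finite family of triangles. For every real algebraic number $\zeta$, some finite family of rational triangles has a unique minimum cover up to translation, and the coordinates of its edge vectors generate $\mathbb Q(\zeta)$.*

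*Proof.* A complex is the set of $\xi\ge0$ with $\sum_i\xi_i=1$ and $\prod_{i\in S}\xi_i=0$ for every nonface $S$. The set $\{\zeta\}$ is defined by the minimal polynomial of $\zeta$ and a closed isolating interval with rational ends. ∎

## 5 Intersection and Convex Quadratic Programming

We now determine the computational strength of the intersection problem.

**Theorem 5.1** *(1) For any number of convex polygons, the maximum intersection area and an optimal placement can be computed exactly in polynomial time.*

*(2) If one of the following decision problems has a strongly polynomial algorithm, then all three do: the intersection problem for triangles, the intersection problem for convex polygons, and convex quadratic programming.*

*(3) If the maximum intersection area of triangles can be computed in polynomial time in the real number model, then the feasibility of linear inequalities can be decided in polynomial time in that model.*

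We first recall the classical description of polygons with prescribed normals, see [19]. Let $u_1,\dots,u_N$ be vectors with distinct directions, in counterclockwise order, with $u_j\times u_{j+1}>0$ for all $j$ modulo $N$. Let $L$ be the symmetric matrix with
$$L_{j,j+1}=\frac1{u_j\times u_{j+1}},\qquad L_{jj}=-\frac{u_{j-1}\times u_{j+1}}{(u_{j-1}\times u_j)(u_j\times u_{j+1})},$$
and with zero entries for nonadjacent indices.

**Property 5.2** *A vector $h\in\mathbb R^N$ is the support vector of the polygon $\{x\mid u_j^Tx\le h_j\text{ for all }j\}$, possibly degenerate, exactly when $Lh\ge0$. The edge vectors are then $(Lh)_ju_j^\perp$, and the area is $\frac12h^TLh$. The kernel of $L$ consists of the translation vectors $(u_j^Tt)_j$ with $t\in\mathbb R^2$. If $Lg\ge0$ and $Lh\ge0$, then Minkowski's inequality holds:*
$$g^TLh\ge\sqrt{(g^TLg)(h^TLh)}.$$

Let $\lambda\ge0$ have exactly three nonzero entries, at pairwise nonparallel normals, and suppose that $\sum_j\lambda_ju_j=0$. We call $\lambda$ a *shape*. Three inequalities $u_j^Tx\le b_j$ for these normals, with $\sum_j\lambda_jb_j=\beta>0$, define a triangle of shape $\lambda$ and *size* $\beta$. A polygon with support vector $h$ fits into a translate of this triangle exactly when
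$$\lambda^Th\le\beta. \tag{3}$$
Necessity follows by adding the three inequalities with weights $\lambda_j$. For sufficiency, translate the triangle so that two of its side lines support the polygon.

The next lemma is the main step. It concerns programs of the form
$$\text{minimize }\sum_{i=1}^nc_ix_i^2\quad\text{subject to }Bx\le b,\qquad c_i>0. \tag{4}$$
A *KKT pair* consists of a feasible $x^*$ and a vector $\mu\ge0$, supported on the tight constraints, with $2c_ix_i^*+(B^T\mu)_i=0$ for all $i$.

**Lemma 5.3** *Suppose that (4) is feasible, that $B$ has $s$ nonzero entries, and that we are given a bound $R$ on the absolute values of the entries of some KKT pair. With polynomially many arithmetic operations, one can construct $O(n+s)$ triangles and numbers $A_0$ and $\omega>0$ such that the maximum intersection area is $A_0-\omega\cdot\mathrm{opt}$, where $\mathrm{opt}$ is the optimal value of (4). For rational data, the construction is strongly polynomial.*

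*Proof.* Delete the zero rows of $B$. Take a linear circuit with inputs $x_1,\dots,x_n$ that computes all entries of $Bx$. Replace each instruction $(w_i+w_j)/2$ by three consecutive instructions that compute $-w_j$, $(w_i+w_j)/2$ and $(w_i-w_j)/2$. We call the last two *twins*. By Property 2.4, the circuit is equivalent to $M=O(s)$ mean equations.

**The normals.** We use the normal $e$, *upper* normals $(p,1)$, and *lower* normals $(-p,-1)$. We call $p$ the *position*. Each upper or lower normal is labelled by a variable, as follows.

* For the $q$th mean equation $w_l=(1-\alpha)w_i+\alpha w_j$, take upper normals at $2q$ and $2q+1$, labelled $i$ and $j$. Take also a lower normal at $2q+\alpha$, labelled $l$.
* For each variable $w_i$, including $w_0$, take an upper normal at $-i$ and a lower normal at $2M+2+i$, both labelled $i$. These are the *hubs* of $i$.
* For each of these normals $u_j$ with a nonzero label, take two more normals of the same kind, labelled $0$, whose positions differ from that of $u_j$ by $\pm\delta_j$. The gaps $0<\delta_j\le1/3$ are chosen below.

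Before the last step, positions of the same kind are at least $1$ apart. Thus the two normals added for $u_j$ are its neighbors in the cyclic order.

**The shapes.** The three normals of a mean equation form a shape with coefficients $1-\alpha,\alpha,1$. An upper normal at $p$, a lower normal at $p'>p$, and $e$ form a shape with coefficients $1,1,p'-p$. We call the latter shape a *link*.

Let $\mathcal E$ consist of the shapes of the mean equations, and of the links joining each labelled normal to the hub of the opposite kind with the same label. These links exist because of the positions of the hubs. Every normal occurs in some member of $\mathcal E$.

For $x\in\mathbb R^n$, evaluate the circuit and define $\eta(x)\in\mathbb R^N$ as follows. Its entry is $0$ at $e$, is $w_i$ at upper normals labelled $i$, and is $-w_i$ at lower normals labelled $i$. We claim that
$$\{\eta\mid\lambda^T\eta=0\text{ for all }\lambda\in\mathcal E\}=\{\eta(x)\mid x\in\mathbb R^n\}+\ker L. \tag{5}$$
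The inclusion $\supseteq$ is immediate. For the converse, subtract a translation vector so that $\eta$ vanishes at $e$ and at the upper hub of $0$. The links then give numbers $w_i$, with $w_0=0$, such that $\eta$ equals $w_i$ at upper normals and $-w_i$ at lower normals labelled $i$. The remaining shapes give the mean equations. This proves (5).

**The gaps.** At a normal with a nonzero label we have $L_{jj}=-2/\delta_j$, and $\eta(x)$ vanishes at both its neighbors. Hence
$$\tfrac12\eta(x)^TL\eta(x)=-\sum_{i\ge1}q_iw_i^2,\qquad q_i=\sum_{u_j\text{ labelled }i}1/\delta_j .$$
Start with all gaps equal to $1/3$. We can raise any $q_i$ by any amount by narrowing the gap at a hub of $i$.

Now eliminate the variables from $\sum_iq_iw_i^2$, from last to first. If $w_l=\theta w_i$, its term is a multiple of $w_i^2$. For a pair of twins, raise the smaller of their current coefficients to the larger one, and use
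$$\left(\frac{w_i+w_j}2\right)^2+\left(\frac{w_i-w_j}2\right)^2=\frac{w_i^2+w_j^2}2 .$$
The form stays diagonal throughout. When only the inputs remain, raise their coefficients to $\kappa c_i$ for a common $\kappa>0$. We obtain
$$\eta(x)^TL\eta(x')=-2\kappa\sum_ic_ix_ix_i'\qquad\text{for all }x,x'. \tag{6}$$

**The triangles.** Every shape is orthogonal to $\ker L$, so we can solve $Lh^0=\sum_{\lambda\in\mathcal E}\lambda$. Put $A_0=\frac12(h^0)^TLh^0$. For row $r$ of $B$, let $\lambda_r$ be the link between the upper hub of the variable computing $(Bx)_r$ and the lower hub of $0$. Then $\lambda_r^T\eta(x)=(Bx)_r$.

For a number $\epsilon>0$ chosen below, our family consists of the following triangles:

* one triangle of shape $\lambda$ and size $\lambda^Th^0$ for each $\lambda\in\mathcal E$;
* one triangle of shape $\lambda_r$ and size $\lambda_r^Th^0+\epsilon b_r$ for each row $r$.

Let $(x^*,\mu)$ be a KKT pair bounded by $R$. By (6) and the KKT equations, the vector $L\eta(x^*)-\kappa\sum_r\mu_r\lambda_r$ is orthogonal to every $\eta(x)$. It is also orthogonal to $\ker L$. By (5),
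$$L\eta(x^*)-\kappa\sum_r\mu_r\lambda_r=\sum_{\lambda\in\mathcal E}y_\lambda\lambda$$
for some $y$. Gaussian elimination gives a matrix $G$, without knowledge of the KKT pair, such that $y=G(x^*,\mu)$ is a valid choice. Let $\Gamma$ be the sum of the absolute values of the entries of $G$, and put $\epsilon=1/(1+R\Gamma)$. Then $|\epsilon y_\lambda|<1$ for all $\lambda$.

**The optimum.** Put $h^*=h^0+\epsilon\eta(x^*)$. Then
$$Lh^*=\sum_{\lambda\in\mathcal E}(1+\epsilon y_\lambda)\lambda+\epsilon\kappa\sum_r\mu_r\lambda_r . \tag{7}$$
All entries of this vector are positive, so $h^*$ is the support vector of a polygon of positive area. It satisfies (3) for every triangle of the family. In particular, all sizes are positive, and some placement has an intersection containing this polygon.

Moreover, $h^*$ satisfies (3) with equality for every triangle that has a positive coefficient in (7). Let $h$ be the support vector of the nonempty intersection in any placement. By (3) and (7), we have $h^TLh^*\le(h^*)^TLh^*$. Minkowski's inequality then gives $h^TLh\le(h^*)^TLh^*$.

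Thus the maximum area is $\frac12(h^*)^TLh^*$. Since $\eta(x^*)^TLh^0=0$, this equals $A_0-\epsilon^2\kappa\cdot\mathrm{opt}$ by (6). ∎

*Proof (of Theorem 5.1).* **From polygons to quadratic programs.** Let the $u_j$ be all the edge normals of the input polygons, and write $P_i=\{x\mid u_j^Tx\le b_{ij},\ j\in J_i\}$. The maximum intersection area is the maximum of $\frac12h^TLh$ over the polytope
$$Lh\ge0,\qquad h_j\le b_{ij}+u_j^Tt_i\quad(j\in J_i),\qquad t_1=0. \tag{8}$$

Let $g$ be the support vector of $P_1+\dots+P_k$. Then $Lg>0$, and $\gamma=g^TLg$ is positive. The quadratic form
$$\psi(h)=(g^TLh)^2/\gamma-h^TLh$$
is unchanged when a multiple of $g$ is added to $h$. Adding a large multiple makes $Lh\ge0$, so $\psi$ is positive semidefinite by Minkowski's inequality.

For $A>0$, we claim that the maximum area is at least $A$ exactly when $\psi(h)+2A\tau^2\le1/\gamma$ at some point $(h,t,\tau)$ of the polyhedron
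$$Lh\ge0,\qquad h_j\le\tau b_{ij}+u_j^Tt_i,\qquad t_1=0,\qquad\tau\ge0,\qquad g^TLh=1 .$$
On this polyhedron, the quadratic inequality reads $\frac12h^TLh\ge A\tau^2$. The value $\tau=0$ is impossible, since it would make $h$ the support vector of a point and give $Lh=0$. Dividing by $\tau$ therefore gives a point of (8) with area at least $A$. Conversely, such a point of (8) can be scaled to satisfy $g^TLh=1$. This is a strongly polynomial reduction to convex quadratic programming.

By Property 2.3(2), the maximum over (8) is a rational number of polynomial size. Binary search with Property 2.3(1), followed by continued fraction rounding, finds it exactly. One more quadratic program yields the placement $t/\tau$. This proves (1).

**From quadratic programs to triangles.** Consider an instance with constraints $Bx\le b$, convex objective $x^TQx+c^Tx$ and threshold $v$. We may assume that it consists of $\nu$ integers of absolute value at most $U\ge2$. Call a number *moderate* if its absolute value is at most $U^{\mathrm{poly}(\nu)}$. Such bounds can be computed in strongly polynomial time.

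By Cramer's rule, a solvable linear system of polynomial size with moderate integer coefficients has a solution with moderate numerators and a moderate common denominator. This applies to KKT conditions once the tight constraints are fixed. In particular, it provides the bound $R$ in each use of Lemma 5.3 below.

We first test feasibility. There is a moderate $\Delta$ such that either $Bx\le b$ has a solution with $|x|\le\Delta$, or every solution of $Bx-z\mathbf 1\le b$ has $z\ge1/\Delta$. The first case holds exactly when
$$\min\{|x|^2/(2\Delta^4)+z^2\mid Bx-z\mathbf 1\le b\}\le1/(2\Delta^2).$$
Lemma 5.3 turns this into a question about triangles.

Suppose that the system is feasible. If the objective is bounded below, there is a moderate KKT point. Otherwise, there are a moderate feasible point and a moderate direction $r$ with $Br\le0$, $Qr=0$ and $c^Tr\le-1$. In either case, adding constraints $|x_i|\le\Delta_1$ for a suitable moderate integer $\Delta_1$ preserves both feasibility and the answer.

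The minimum now has denominator at most a moderate $\Delta_2$, so it is at most $v$ or at least $v+1/\Delta_2$. Add $|x|^2/(2n\Delta_1^2\Delta_2)$ to the objective, and raise the threshold by $1/(2\Delta_2)$. This again preserves the answer. The objective is now strictly convex, and completing squares brings the program into the form (4), up to an additive constant. Lemma 5.3 finishes the proof of (2).

**The real number model.** Given real vectors $p_1,\dots,p_m$, consider
$$\min\{|x|^2+z^2\mid p_r^Tx+z\ge1\text{ for all }r\}.$$
The point $(0,1)$ is feasible, so the optimal point has norm at most $1$. The KKT equation for $z$ gives $\sum_r\mu_r=2z^*\le2$. Hence Lemma 5.3 applies with $R=2$.

If the minimum is less than $1$, then $z^*<1$, and so $p_r^Tx^*>0$ for all $r$. Conversely, if $p_r^Tx\ge1$ for all $r$, then $(\theta x,1-\theta)$ is feasible and has value less than $1$ for small $\theta>0$. Thus we can decide whether given linear forms can be made simultaneously positive.

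To decide $Bx\le b$, we look for a point $(x,\tau)$ at which the forms $(b\tau-Bx)_r$ are nonnegative and the form $\tau$ is positive. If all these forms can be made positive, the answer is yes. Otherwise, by deleting forms one at a time, find a minimal subfamily that cannot be made positive. By Gordan's theorem and minimality, a combination of its members with strictly positive coefficients is zero. They therefore vanish wherever all the forms are nonnegative.

If $\tau$ is among them, the answer is no. Otherwise, restrict to their common kernel, delete them, and repeat. This takes polynomially many tests, which proves (3). ∎

## 6 NP-Completeness of the Union Problem

**Theorem 6.1** *The decision version of the union problem for convex polygons is NP-complete. It is strongly NP-hard even for parallelograms.*

*Proof.* **Membership in NP.** Fix one polygon. We may assume that the union is connected, which confines the placement to a box of polynomial encoding size.

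As in [12], divide the space of placements by the hyperplanes on which three edge lines become concurrent or two parallel edge lines coincide. In each open cell, the arrangement of edge lines has a fixed combinatorial type, and its vertices are affine functions of the placement. The union area is therefore a quadratic polynomial on the cell and, by continuity, on its closure. By Property 2.3(2), some optimal placement has polynomial size.

**The construction.** Saxe [17] proved that the following problem is NP-complete. Given a graph on $\{1,\dots,n\}$ with edge weights $w_{ij}\in\{1,2,3,4\}$, decide whether there are reals $x_i$ with $|x_i-x_j|=w_{ij}$ for all edges. If there are, we may take $|x_i|\le4n$.

Put $a_i=30n(i+2ni^2)$, $W=4a_n$ and $g=1/(2n)$. The sum $a_i+a_j$ determines $i+j$ and $i^2+j^2$, and hence the unordered pair $i,j$. We use three kinds of parallelograms.

* The *frame* is $F=[-W-4n,\,W+4n]\times[-W+g,\,W-g]$.
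* The *host* of vertex $i$ has the vertices $\pm(a_i,W)$ and $\pm(W,0)$.
* The *guest* of edge $ij$ has the vertices $\pm((a_i+a_j+w_{ij})/2,\,W)$ and $\pm(1,0)$.

The threshold is $A=\operatorname{area}(F)+2ng^2$. After scaling by $2n$, all numbers are polynomially bounded integers.

At depth $z\le W$ below the top vertex of host $i$, its horizontal section has length $2z$. This section contains the interval of radius $z/2$ about $a_i$, and it lies in the interval of radius $2z$. In particular, the top tip of depth $z$ has area $z^2$. The bottom tip is symmetric to it. The left and right tips of depth $1$ each have area at least $1$.

**From an embedding to a placement.** Translate host $i$ by $(x_i,0)$. Only its top and bottom tips of depth $g$ lie outside $F$.

Name the ends of each edge so that $x_i-x_j=w_{ij}$. Place its guest with the top vertex at the top vertex of host $i$. Its bottom vertex is then the bottom vertex of host $j$. The sides of the guest satisfy $|dx/dy|\le(a_n+3)/W\le1/2$. Hence its two tips of depth $g$ lie in those of the hosts, and the rest of it lies in $F$. The union has area at most $A$.

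**From a placement to an embedding.** Suppose that the union has area at most $A$, with $F$ fixed and host $i$ translated by $(x_i,y_i)$. The area outside $F$ is at most $2ng^2<1$. Thus $|x_i|\le4n+1$ and $|y_i|\le1$.

The parts of host $i$ above and below $F$ then lie within horizontal distance $4n+5$ of $a_i$ and $-a_i$, respectively. They are therefore disjoint for different hosts. For host $i$, they have total area
$$\max(g+y_i,0)^2+\max(g-y_i,0)^2\ge2g^2,$$
with equality only if $y_i=0$. Hence all $y_i$ vanish, and every guest lies in the union of the frame and the hosts.

This union lies in the strip $|y|\le W$, and it meets the boundary of the strip only at vertices of hosts. The guest of $ij$ has height $2W$, so it joins the top vertex of some host $p$ to the bottom vertex of some host $q$. Consequently,
$$a_p+a_q+x_p-x_q=a_i+a_j+w_{ij}.$$
Since $|x_p-x_q-w_{ij}|\le8n+6<30n$, we get $a_p+a_q=a_i+a_j$. Thus $\{p,q\}=\{i,j\}$ and $|x_i-x_j|=w_{ij}$. ∎

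## 7 Conclusion

We classified three alignment problems for arbitrarily many convex polygons under translation. As exact decision problems, the intersection problem is equivalent to convex quadratic programming, the union problem is NP-complete, and the convex hull problem is $\exists\mathbb R$-complete. For the convex hull, passing from segments to triangles turns a problem solvable in $O(k\log k)$ time into one whose optimal solutions can have the topology of any finite complex.

Several questions remain. Our reductions for the hull and the intersection use very small differences in area, and they say nothing about approximation within a fixed relative error. The hardness proof for the union uses parallelograms, and we do not know whether triangles suffice. It would also be interesting to decide whether the smallest convex translation cover of segments, which is easy in the plane, exhibits universality in three dimensions.
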